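# A Short Proof of the Consistency of Quick Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quick Shift estimates the modes of a density by climbing from sample to sample. We give a short, self-contained proof of the mode recovery theorem of Jiang (2017), for every value of the segmentation parameter. The proof uses neither empirical process theory nor the geometry of level sets. It works under weaker assumptions and removes a logarithmic factor from the error bound.

## 1 Introduction

Quick Shift [13] links each sample to the nearest sample with a larger kernel density estimate (KDE), provided that the link has length at most $\tau$. The links form a forest whose roots estimate the modes. Jiang [9] showed that the modes which dominate their $\tau$-neighborhoods are recovered at the rate $\tilde O(n^{-1/(d+4)})$, that the dominated modes are suppressed, and that no spurious roots occur. This is the main result of [9] (Theorem 2 there, with Theorem 1 as a special case), and it is the one we reprove.

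The original proof draws on a KDE bound that is uniform over $\mathbb R^d$ [10], an adaptation of the proof of a second theorem of [10], a lemma on level sets near a mode [6], and a Vapnik–Chervonenkis bound for balls [5]. It also uses two regularity assumptions on level sets to get a volume bound that is uniform over all possible positions of a root.

Two observations make this machinery unnecessary. First, Quick Shift evaluates the KDE at only $n$ points, so Bernstein's inequality and a union bound control all the noise it sees. Second, a point with higher density at distance less than $\tau$ from it has a neighborhood free of roots, and by compactness finitely many such neighborhoods suffice. This excludes spurious roots and dominated modes in a single step. The comparison lemma behind that step also produces the roots that should be present.

Beyond calculus, the proof quotes only Bernstein's inequality and the $L^1$ convergence of approximate identities.

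## 2 Assumptions and Supporting Results

> **Algorithm 1** Quick Shift
>
> **Input:** samples $x_1,\dots,x_n$, bandwidth $h$, segmentation parameter $\tau>0$.
>
> 1. Rank the samples by their KDE values $\widehat f_h(x_i)$, breaking ties by index.
> 2. Link each sample to its nearest higher-ranked sample, if there is one within distance $\tau$.
>
> **Output:** the resulting forest. Its set of roots is denoted $\widehat{\mathcal M}$.

Thus a sample is a root exactly when no sample within distance $\tau$ outranks it.

### 2.1 Setup

The samples are drawn independently from a distribution $\mathcal F$ on $\mathbb R^d$ with Lebesgue density $f$. Balls $B(x,r)$ are closed.

**Assumption 1 (Continuous Density).** The support $\mathcal X$ of $\mathcal F$ is compact, the restriction of $f$ to $\mathcal X$ is continuous, and $f=0$ off $\mathcal X$.

In particular $f$ is bounded, $\{f\ge\lambda\}$ is compact for $\lambda>0$, and every ball centered in $\mathcal X$ has positive mass. The density may jump at the boundary of $\mathcal X$.

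We say that an event holds *with high probability* (w.h.p.) if it fails with probability $o(1/n)$. Any fixed finite number of such events hold together with probability at least $1-1/n$ once $n$ is large.

### 2.2 KDE Bounds

**Assumption 2 (Kernel and Bandwidth).** The kernel $K$ is a bounded probability density on $\mathbb R^d$ with $\int\|u\|^2K(u)\,du<\infty$. The bandwidth $h=h(n)$ satisfies
$$h\to0\qquad\text{and}\qquad s_n:=\sqrt{\frac{\log n}{nh^d}}\to0 .$$

The KDE and its mean are
$$\widehat f_h(x)=\frac1{nh^d}\sum_{j=1}^nK\Big(\frac{x-x_j}{h}\Big),\qquad f_h(x)=\int K(u)f(x-hu)\,du .$$

The next two lemmas hold under Assumptions 1 and 2. All proofs are in the appendix.

**Lemma 1 (Error at the samples).** *There is $C_0>0$, depending only on $f$ and $K$, such that w.h.p.*
$$\max_{i}|\widehat f_h(x_i)-f_h(x_i)|\le C_0s_n .$$

**Lemma 2 (Comparison).** *Fix $\eta>0$, a point $y$ with $f(y)>0$, and a compact set $A\subseteq\mathcal X$ on which $f<f(y)$. Then w.h.p. some sample in $B(y,\eta)$ has a strictly larger KDE value than every sample in $A$.*

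## 3 Mode Estimation

**Assumption 3 (Modes).** A *mode* is a local maximum of $f$ in $\mathcal X$, that is, a point $x_0\in\mathcal X$ with $f\le f(x_0)$ near $x_0$. The set $\mathcal M$ of modes is finite. Near each mode $f$ is twice differentiable, and its Hessian at the mode is negative definite.

By Taylor's theorem there are $r_M,\check C,\hat C>0$ such that, for every $x_0\in\mathcal M$,
$$\check C\|x-x_0\|^2\le f(x_0)-f(x)\le\hat C\|x-x_0\|^2\qquad\text{for }x\in B(x_0,r_M).\tag{1}$$
Fix any such constants; those of [9] are one valid choice. Smoothing preserves these bounds up to a term of order $h^2$.

**Lemma 3.** *Under Assumptions 1–3 there is $C_1>0$, depending only on $f$ and $K$, such that for all $x_0\in\mathcal M$ and $x\in B(x_0,r_M/2)$,*
$$\tfrac12\check C\|x-x_0\|^2-C_1h^2\ \le\ f(x_0)-f_h(x)\ \le\ 2\hat C\|x-x_0\|^2+C_1h^2 .$$

We begin with small $\tau$, where every mode is recovered. Write $d_H$ for the Hausdorff distance.

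**Theorem 1 (Recovery of all modes).** *Let Assumptions 1–3 hold and let $\tau<r_M$. There is $C$, depending only on $f$ and $K$, such that for all large $n$, with probability at least $1-1/n$,*
$$|\widehat{\mathcal M}|=|\mathcal M|\qquad\text{and}\qquad d_H(\mathcal M,\widehat{\mathcal M})^2<C\Big(h^2+\sqrt{\frac{\log n}{nh^d}}\Big).$$
*For $h=(\log n/n)^{1/(d+4)}$ the distance is $O\big((\log n/n)^{1/(d+4)}\big)$.*

For general $\tau$ we use the two classes of modes introduced in [9].

**Definition 1.** For $\delta>0$, let
$$\mathcal M^+_{r,\delta}=\{x_0\in\mathcal M:\ f<f(x_0)-\delta\text{ on }B(x_0,r)\setminus B(x_0,r_M)\},$$
$$\mathcal M^-_{r,\delta}=\{x_0\in\mathcal M:\ f>f(x_0)+\delta\text{ somewhere in }B(x_0,r)\}.$$

**Theorem 2 (Arbitrary segmentation parameter).** *Let Assumptions 1–3 hold and let $\tau,\epsilon,\delta>0$. There is $C$, depending only on $f$ and $K$, such that with*
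$$R_n^2:=C\Big(h^2+\sqrt{\frac{\log n}{nh^d}}\Big),$$
*the following hold for all large $n$ with probability at least $1-1/n$.*

*(a) For each $x_0\in\mathcal M^+_{\tau+\epsilon,\delta}$, the ball $B(x_0,\tau/2)$ contains exactly one root $\hat x$, and $\|\hat x-x_0\|<R_n$.*

*(b) Every root is at distance less than $R_n$ from $\mathcal M\setminus\mathcal M^-_{\tau-\epsilon,\delta}$, and $|\widehat{\mathcal M}|\le|\mathcal M|-|\mathcal M^-_{\tau-\epsilon,\delta}|$.*

**Remark 1 (Comparison with the original).** These statements contain Theorems 1 and 2 of [9]. That paper also assumes Hölder continuity, two conditions on level sets, and a radial non-increasing kernel with tails $O(\exp(-\|u\|^\rho))$. Its bound has $(\log n)^{4/\rho}h^2$ in place of $h^2$. Uniqueness is established there, as here, in $B(x_0,\tau/2)$.

**Remark 2 (Ties).** The proof in [9] treats the maximizer of the KDE over a set of samples as unique. Our tie-breaking rule makes this explicit and changes nothing when the values are distinct. If ties are left unbroken, our proof still applies, provided that roots within distance $\tau$ of each other, which are necessarily tied, are counted once. Some convention is needed, since otherwise uniqueness fails for the uniform kernel (Proposition 1).

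**Remark 3 (Local maxima).** Local maxima are described informally in [9], and Assumption 3 gives the term its usual meaning. A narrower meaning would gain nothing. Under the other hypotheses of [9], the conclusion fails whenever a local maximum in the usual sense is left out of $\mathcal M$ (Proposition 2).

## 4 Related Works

**Quick Shift.** The closest work is [9]. From it we keep the formulation, the observation that roots are more than $\tau$ apart, and the use of the best sample in a ball as the candidate root. Its further results on cluster assignment, cluster trees and modal regression are not treated here. The analysis of Quickshift++ [11] again uses level-set assumptions and uniform bounds.

**Related procedures.** Verdinelli and Wasserman [14] study the closely related density peak algorithm [12]. They assume a three times differentiable Morse density with a thickness condition on its level sets, and they use uniform convergence of the KDE and its derivatives. Zhang and Chen [16, Theorem 1] prove an analogue of Theorem 2 for a gradient-guided variant. Their density is Morse and bounded below, and uniform consistency of the density and gradient estimates is a hypothesis. Consistency of other hill-climbing methods for Morse densities is proved in [2, 3]. Ties are broken by a fixed ordering in [2, 16] as well.

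**Mode Estimation.** Maximizing a KDE over the sample goes back to Devroye [7] and Abraham, Biau and Cadre [1]. Obtaining a rate by comparison with a sample close to the mode, as in Step 4 below, is a familiar device [6, 10, 14]. The finite cover in Step 2 is a local form of Wald's argument for the consistency of maximum likelihood [15], and the conditioning in Lemma 1 is standard. Our contribution is to show that these elementary tools give the whole theorem.

## 5 Conclusion

Mode recovery by Quick Shift follows from concentration at the samples, one comparison lemma, and compactness. Continuity of the density determines where roots can and must occur. Smoothness is needed only at the modes, where it supplies the rate.

## Appendix

### KDE Proofs

We use two textbook facts.

- **Bernstein's inequality** [4, Section 2.8]. If $Y_j\in[0,b]$ are independent with total variance at most $V$, then $\mathbb P\big(|\sum_j(Y_j-\mathbb EY_j)|>T\big)\le2\exp\big(-T^2/(2V+2bT/3)\big)$ for $T>0$.
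- **Approximate identities** [8, Theorem 8.14]. If $f,K\in L^1(\mathbb R^d)$ and $\int K=1$, then $\|f_h-f\|_1\to0$ as $h\to0$.

**Proof of Lemma 1.** Let $b=\|K\|_\infty h^{-d}$ and $t=3\sqrt{\|K\|_\infty\|f\|_\infty}\,s_n$. Given $x_i$, the variables $Y_j=h^{-d}K((x_i-x_j)/h)$, $j\ne i$, are independent and lie in $[0,b]$. Each has mean $f_h(x_i)\le\|f\|_\infty$, and hence variance at most $b\|f\|_\infty$. Once $t\le\|f\|_\infty$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{j\ne i}\big(Y_j-f_h(x_i)\big)\Big|>nt\Big)\le2\exp\Big(-\frac{nt^2}{3b\|f\|_\infty}\Big)=2n^{-3}.$$
The term $j=i$ contributes at most $b/n=o(s_n)$ to $|\widehat f_h(x_i)-f_h(x_i)|$. A union bound over $i$ proves the lemma with $C_0=4\sqrt{\|K\|_\infty\|f\|_\infty}$. ∎

**Proof of Lemma 2.** Let $\lambda=f(y)$ and choose $0<\gamma<\lambda/4$ with $f<\lambda-4\gamma$ on $A$. The disjoint compact sets $A$ and $\{f\ge\lambda-4\gamma\}$ are more than some $t>0$ apart. So for large $n$,
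$$f_h\le\lambda-4\gamma+\|f\|_\infty\int_{\|u\|>t/h}K(u)\,du\le\lambda-3\gamma\qquad\text{on }A.$$

The set $B(y,\eta)\cap\{f>\lambda-\gamma\}$ contains a neighborhood of $y$ in $\mathcal X$, so it has mass $p>0$. By Markov's inequality,
$$\mathcal F(|f_h-f|>\gamma)\le\|f\|_\infty\|f_h-f\|_1/\gamma\to0 .$$
Hence the nonrandom set $B(y,\eta)\cap\{f_h>\lambda-2\gamma\}$ eventually has mass at least $p/2$. It contains a sample except with probability at most $e^{-np/2}$. By Lemma 1, w.h.p. that sample has a larger KDE value than every sample in $A$, since $2C_0s_n<\gamma$ for large $n$. ∎

### Mode Estimation Proofs

**Proof of Lemma 3.** Put $w=x-x_0$ and $L=2\hat C+4\|f\|_\infty/r_M^2$. For every $v\in\mathbb R^d$,
$$\tfrac12\check C\|w\|^2-L\|v\|^2\le f(x_0)-f(x-v)\le2\hat C\|w\|^2+L\|v\|^2 .$$
For $\|v\|\le r_M/2$ this follows from (1) and $\frac12\|w\|^2-\|v\|^2\le\|w-v\|^2\le2\|w\|^2+2\|v\|^2$. For $\|v\|>r_M/2$ it holds because $\|w\|\le\|v\|$ and the middle term has absolute value at most $\|f\|_\infty\le(L-2\hat C)\|v\|^2$. Set $v=hu$ and integrate against $K$. This gives the lemma with $C_1=L\int\|u\|^2K(u)\,du$. ∎

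**Proof of Theorem 2.** Let $r=\min\{\tau/2,\ \epsilon,\ r_M/2\}$ and $\mathcal M'=\mathcal M\setminus\mathcal M^-_{\tau-\epsilon,\delta}$.

*Step 1: a ball of radius $\tau/2$ contains at most one root.* Any two samples in it are within distance $\tau$, and one outranks the other.

*Step 2: w.h.p. every root is within distance $r$ of $\mathcal M'$.* Let $Z$ be the compact set of points of $\mathcal X$ at distance at least $r$ from $\mathcal M'$. A point $z\in Z$ either is not a mode or belongs to $\mathcal M^-_{\tau-\epsilon,\delta}$. In both cases there is $y$ with $\|y-z\|<\tau$ and $f(y)>f(z)$. Choose $\eta>0$ such that $\|y-z\|+2\eta\le\tau$ and $f<f(y)$ on $A=\mathcal X\cap B(z,\eta)$.

By Lemma 2, w.h.p. some sample in $B(y,\eta)$ outranks all samples in $A$. It is within distance $\tau$ of each of them, so $B(z,\eta)$ contains no root. Finitely many of the balls $B(z,\eta)$, chosen independently of $n$, cover $Z$.

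*Step 3: if $x_0\in\mathcal M^+_{\tau+\epsilon,\delta}$, then w.h.p. $B(x_0,r)$ contains a root.* By (1) and Definition 1, $f<f(x_0)$ on
$$A=\{x\in\mathcal X:\ r\le\|x-x_0\|\le\tau+r\}.$$
By Lemma 2, w.h.p. some sample in $B(x_0,r)$ outranks all samples in $A$. The top-ranked sample $\hat x$ of $B(x_0,\tau+r)$ then lies in $B(x_0,r)$. It is a root because $B(\hat x,\tau)\subseteq B(x_0,\tau+r)$.

*Step 4: if $x_0\in\mathcal M$, then w.h.p. any root $\hat x\in B(x_0,r)$ satisfies $\|\hat x-x_0\|<R_n$.* By (1), $f(x_0)>0$ and $\mathcal F(B(x_0,h))\ge ch^d$ for some $c>0$ and all large $n$. So $B(x_0,h)$ contains a sample $y$, except with probability at most $e^{-cnh^d}=n^{-c/s_n^2}=o(1/n)$.

Once $h\le r$, this sample is within distance $\tau$ of the root $\hat x$, so $\widehat f_h(\hat x)\ge\widehat f_h(y)$. Lemmas 1 and 3 give
$$\tfrac12\check C\|\hat x-x_0\|^2-C_1h^2\le f(x_0)-f_h(\hat x)\le f(x_0)-f_h(y)+2C_0s_n\le(2\hat C+C_1)h^2+2C_0s_n .$$
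The claim follows with $C=4(\hat C+C_0+C_1)/\check C$.

These steps involve a fixed finite number of events, each holding w.h.p. Steps 1, 3 and 4 give (a). Steps 1, 2 and 4 give (b). ∎

**Proof of Theorem 1.** Apply Theorem 2 with $\epsilon=r_M-\tau$ and any $\delta>0$. The condition defining $\mathcal M^+_{\tau+\epsilon,\delta}$ is vacuous, so (a) applies to every mode. Distinct modes receive distinct roots because $R_n\to0$, and by (b) there are no other roots. ∎

### Proofs for Remarks 2 and 3

The proofs of the theorems are complete and use nothing below. The two propositions here only justify our reading of the statement in [9].

**Proposition 1.** *Let $d=1$, $f(x)=\frac34(1-x^2)_+$, $K=\frac12\mathbf 1_{[-1,1]}$, $\tau=2$ and $h=\lceil n/2\rceil^{-1/5}$. If ties are left unbroken, it is false that for all large $n$, with probability at least $1-1/n$, there is a single root and it lies in $[-\frac14,\frac14]$.*

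**Proof.** Here the roots are the samples having the largest number of samples within distance $h$. Suppose the assertion were true. Take $n$ large and even, so that $h(n-1)=h(n)$, and let $t=n^{-7/4}$.

With probability tending to one, the first $n-1$ samples have a single root $x^*$, lying in $[-\frac14,\frac14]$. Among these samples, the probability that some $x_i$ is within distance $t$ of two of the points $x_j\pm h$ is at most $n^3(3t)^2\to0$. So with probability at least $\frac12$, there is such a root $x^*$ and an adjacent interval of length $t$ whose points have the same $h$-neighbors as $x^*$.

The last sample $x_n$ falls in that interval with conditional probability at least $t/2$. The roots are then exactly $x^*$ and $x_n$. By exchangeability,
$$\mathbb P(|\widehat{\mathcal M}|=2)=\frac n2\,\mathbb P(|\widehat{\mathcal M}|=2,\ x_n\in\widehat{\mathcal M})\ge\frac{nt}8>\frac1n,$$
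a contradiction. ∎

For Remark 3, suppose that $z\in\mathcal X$ is a local maximum in the usual sense but is not counted as a mode. Then $f(z)>0$, since $z$ lies in the support. Assumption 5 of [9] implies
$$\operatorname{Vol}\big(B(z,\sigma)\cap\{f\ge f(z)\}\big)>0\qquad\text{for all }\sigma>0.\tag{2}$$
Indeed, it gives this directly if $z$ is on the boundary of its component of $\{f\ge f(z)\}$, and (2) is trivial if $z$ is interior. We take $f$ to be Hölder on all of $\mathbb R^d$, as the uniform KDE bound in [9] requires. The next result then gives a root away from the designated modes, so the conclusion of [9] fails.

**Proposition 2.** *Let $f$ be $\alpha$-Hölder on $\mathbb R^d$, and let $z$ be a local maximum with $f(z)>0$ satisfying (2). Let $K$ be a bounded kernel supported in the unit ball, and let $h=(\log^2n/n)^{1/d}$. For every small $\tau>0$, the probability that $B(z,\tau)$ contains a root has positive lower limit.*

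**Proof.** Let $\lambda=f(z)$ and let $Q$ be the cube of side $6\tau$ centered at $z$. Take $\tau$ so small that $f\le\lambda$ on $Q$ and $q:=\lambda\operatorname{Vol}(Q)<1$. Each sample can be generated as follows. With probability $q$, draw a candidate $x$ uniformly from $Q$ and accept it with probability $f(x)/\lambda$. If no candidate is accepted, draw from $\mathcal F$ conditioned on the complement of $Q$.

Glue opposite faces of $Q$ to form a torus. Let $\tilde f$ be the kernel sum over all candidates on the torus, normalized like $\widehat f_h$. Let $Y$ be the top candidate for $\tilde f$, with ties broken by index. Given that there is a candidate, $Y$ is uniform on $Q$ by translation invariance. By (2), it lies in $E=B(z,\tau)\cap\{f=\lambda\}$ with probability bounded away from zero.

By Bernstein's inequality and a union bound, with probability tending to one every candidate has $O(\log^2n)$ candidates within distance $h$. If $Y\in E$, each candidate in $B(Y,h)$ is rejected with probability $O(h^\alpha)$. Since $h^\alpha\log^2n\to0$, all of them are accepted except on an event of probability $o(1)$. In that case $Y$ is a sample and $\widehat f_h(Y)=\tilde f(Y)$, while $\widehat f_h\le\tilde f$ on $B(Y,\tau)$ once $h<\tau$. So $Y$ is a root. ∎

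## References

[1] C. Abraham, G. Biau and B. Cadre. Simple estimation of the mode of a multivariate density. *Canadian Journal of Statistics* 31, 2003.

[2] E. Arias-Castro, E. Coda and W. Qiao. Graph Max Shift: a hill-climbing method for graph clustering. arXiv:2411.18794.

[3] E. Arias-Castro and W. Qiao. Clustering by hill-climbing: consistency results. arXiv:2202.09023.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. *NIPS*, 2010.

[6] S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. *NIPS*, 2014.

[7] L. Devroye. Recursive estimation of the mode of a multivariate density. *Canadian Journal of Statistics* 7, 1979.

[8] G. B. Folland. *Real Analysis*, 2nd edition. Wiley, 1999.

[9] H. Jiang. On the consistency of Quick Shift. *NIPS*, 2017. arXiv:1710.10646.

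[10] H. Jiang. Uniform convergence rates for kernel density estimation. *ICML*, 2017.

[11] H. Jiang, J. Jang and S. Kpotufe. Quickshift++: provably good initializations for sample-based mean shift. *ICML*, 2018. arXiv:1805.07909.

[12] A. Rodriguez and A. Laio. Clustering by fast search and find of density peaks. *Science* 344, 2014.

[13] A. Vedaldi and S. Soatto. Quick shift and kernel methods for mode seeking. *ECCV*, 2008.

[14] I. Verdinelli and L. Wasserman. Analysis of a mode clustering diagram. arXiv:1805.04187, 2018.

[15] A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 1949.

[16] Y. Zhang and Y.-C. Chen. Gradient-guided density peak clustering. arXiv:2610.01050, 2026.
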